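# Robust Kidney Exchange under Many Crossmatch Failures

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the robust kidney exchange problem with full recourse, a set of exchanges is planned, an adversary deletes vertices and arcs, and the program re-matches as many planned participants as it can. The last step assumes that all failures are known and that an NP-hard problem is solved exactly. We study these two assumptions when many arcs may fail. All guarantees hold up to an additive error $\varepsilon n$, where $n$ is the pool size, and those of randomized policies hold in expectation.

Suppose that exchanges have at most three vertices and that the arc budget is at least $\mathrm{poly}(1/\varepsilon)$ per patient. We prove that, on every compatibility graph, the worst-case recourse value equals that of its linear relaxation and is attained by a polynomial-time policy. For pairwise exchange, $\mathrm{poly}(1/\varepsilon)$ rounds of crossmatch tests attain the full-information worst-case value, provided that failures are fixed before testing starts. For three-way exchange, they attain the value corresponding to a tripled budget, and a factor larger than one is unavoidable. Finally, for any fixed exchange length and a single arc budget of order $n^2$, large pools need only one batch of constantly many tests per patient, and the whole three-level problem reduces to one integer program of polynomial size.

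**Keywords:** Kidney exchange; Robust optimization; Integrality gap; Crossmatch tests.

## 1 Introduction

A kidney exchange program (KEP) arranges transplants among patients whose willing donors are incompatible with them. Donors are exchanged along short cycles, or along chains started by altruistic donors. The compatibility graph used for this purpose is only a prediction. Each transplant must be confirmed by a laboratory crossmatch test, and these tests often reveal incompatibilities.

Glorie, Carvalho, Constantino, Viana and Klimentova [12] proposed to handle failures by robust optimization, which needs no probability distribution. Their strongest policy is *full recourse*. After the failures have occurred, the program chooses a new solution that retains as many participants of the planned solution as possible.

Two obstacles stand between this policy and its use. The first is computational. The recourse is an integer program nested inside a max–min problem, and instances with 100 vertices and four failures were already hard to solve in [12]. The second is informational. The recourse may use any surviving arc, but a program knows only the arcs it has tested.

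One might expect both obstacles to grow with the number of failures. In this paper we show that they largely disappear when the number of failing arcs is large. Let $n$ be the number of vertices and $k$ the maximum number of vertices in an exchange. The following results hold up to an additive error $\varepsilon n$, in expectation when the policy is randomized.

1. **No integrality gap (Theorem 1).** Let $k\le3$, and let the arc budget be at least $C\varepsilon^{-15}$ per patient, for an absolute constant $C$. On every graph and for every plan, the worst-case value of the recourse equals that of its linear relaxation. A polynomial-time policy attains it. The equality fails for $k=4$, even with budgets of order $n^{3/2}$.
2. **Few tests (Theorems 2 and 3).** Under the same assumptions, $O(\varepsilon^{-17})$ rounds of tests suffice when the failures are fixed in advance. Each round involves each patient at most once. For $k=2$ the policy attains the full-information worst-case value. For $k=3$ it attains the value for three times the budget. This factor cannot be lowered to $1.04$ with any constant number of tests per patient.
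3. **Quadratic budgets (Theorems 4 and 5).** Let $k$ be fixed, let there be a single arc budget of at least $\beta n^2$ for a fixed $\beta>0$, and let $n$ be large. Recourse inside random subpools of constant size attains the worst-case value of full recourse. Moreover, a near-optimal robust plan is given by one integer program with no scenarios.

The first two results rest on one observation. A fractional solution is hard to round only when it puts much weight on individual pairs of vertices. For $k\le3$, this can be avoided by giving up a constant number of arcs per patient, and an adversary with a large budget can afford to delete those arcs.

The paper is organized as follows. Section 2 reviews earlier work. Section 3 describes the model and two auxiliary results. Section 4 treats $k\le3$ on arbitrary graphs, and Section 5 treats quadratic budgets. Section 6 concludes. Two longer proofs are in the Appendix.

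## 2 Failures in kidney exchange programs: an overview

The deterministic clearing problem is a matching problem for $k=2$ and is APX-hard for $k=3$ [7]. Robust models without recourse were studied in [19], and models with recourse in [12]. Blom, Hojny and Smeulders [8] accelerated the exact solution of full recourse with cutting planes. Riascos-Álvarez, Bodur and Aleman [20] introduced separate budgets for vertices and arcs. We adopt this separation, since under a shared budget the adversary never gains by attacking an arc. The linear relaxation of the recourse appears in [12, Section 9] as a source of bounds, with no guarantee on its quality.

Limited testing has mainly been studied for random failures. Blum et al. [9] showed that, when edges survive independently with constant probability, constantly many rounds of tests give a near-optimal matching. Non-adaptive and sharper versions followed; see for example [4, 5]. Maehara and Yamaguchi [17] sample tests from a linear program and analyze them by duality, as we also do. These results rely on the probabilistic model, and they compete with the optimum of the realized graph. That benchmark is out of reach against an adversary, who can hide one perfect matching in a complete graph. Our benchmark is the worst-case value of the robust model. Distribution-free guarantees are known in the oblivious matching model [14], but there the number of tests is unrestricted, successful tests are binding, and a constant factor is lost.

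On the combinatorial side, we use the Frankl–Rödl–Pippenger rounding theorem in the weighted form of Kahn [15]. Its combination with linear programming is familiar from extremal hypergraph theory [1]. The local search of Section 4.1 is related to the degree-constrained subgraphs of Bernstein and Stein [6].

The work closest to Section 5 is that of Hladký, Hu and Piguet [13]. For dense undirected graphs, they show that tiling numbers that are robust against $\varepsilon n^2$ edge deletions are governed by a fractional limit. They also determine tiling numbers of graphs sampled from that limit. Theorem 4 adapts this phenomenon to weighted cycles and chains, and Theorem 5 adds the optimization over plans. Such dense methods give no information for budgets linear in $n$, which Section 4 covers.

## 3 Robust model with vertex and arc budgets

### 3.1 Robust exchange model

Let $D=(V,A)$ be a digraph without loops or parallel arcs, and let $n=|V|$. The set $V$ consists of the pairs $P$ and the altruistic donors $N$. No arc enters $N$. An *exchange* $c$ is a directed cycle, or a directed path starting in $N$ (a *chain*), with between 2 and $k$ vertices. We write $V(c)$ and $A(c)$ for its vertices and arcs, and $|c|=|V(c)|$. A *packing* is a set of vertex-disjoint exchanges.

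Given vertex weights $\omega\in[0,1]^V$, let $w_c=\sum_{v\in V(c)}\omega_v$. A *plan* $x$ is a packing in $D$. The full recourse objective of [12] corresponds to $\omega=\omega^x$, the indicator of the set $V(x)$ of vertices covered by $x$. The choice $\omega=1_P$ counts all transplants.

For a nonnegative vector $\lambda$ indexed by exchanges, the *load* of a vertex, or of a set of two vertices, is the sum of $\lambda_c$ over the exchanges containing it. We call $\lambda$ a *fractional packing* if all vertex loads are at most 1. For a subgraph $H$, let $\nu(H)$ and $\nu^*(H)$ be the maximum weights of a packing and of a fractional packing. Both are at most $n$.

**Definition 1.** Let $P$ be partitioned into groups $G_1,\dots,G_g$ with arc budgets $b=(b_1,\dots,b_g)$, and let $r$ be a vertex budget. The set $\mathcal U(b)$ consists of the *scenarios* $u=(W,F)$ in which $W\subseteq V$ has at most $r$ elements and $F\subseteq A$ has at most $b_i$ arcs entering each $G_i$. The budgets are *$L$-large* if $b_i\ge L|G_i|$ for all $i$.

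One group gives the model of [20]. Singleton groups give every patient an individual budget, which may reflect sensitization. The value of $r$ is arbitrary throughout.

Let $D_W$ be $D$ with all arcs incident with $W$ deleted, and let $D^u=D_W-F$. The exchanges of $D^u$ are called *available*. The adversary's problem and its relaxation are

$$Z(\omega,b)=\min_{u\in\mathcal U(b)}\nu(D^u),\qquad Z^{LP}(\omega,b)=\min_{u\in\mathcal U(b)}\nu^*(D^u).$$

The robust exchange problem is $\max_x Z(\omega^x,b)$.

### 3.2 Recourse policies with limited testing

A *testing policy* knows $D$, $\omega$ and $b$. It is also told $W$, since withdrawals are found by contacting each participant once. It learns whether an arc belongs to $F$ only by testing that arc. A *round* consists of choosing a packing and testing its arcs. At the end, the policy outputs a packing and earns the weight of its available exchanges.

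The scenario is arbitrary, but it is fixed before the policy makes its random choices. No policy, even with full information, can guarantee more than $Z(\omega,b)$.

### 3.3 Two auxiliary results

From now on, $\eta\le1/4$ is the reciprocal of an integer, and constants in $O(\cdot)$ depend only on $k$. In each theorem, $\eta$ is finally chosen as a small enough constant multiple of $\varepsilon$.

For $y\in\mathbb R_+^V$, write $y(c)=\sum_{v\in V(c)}y_v$. We say that $y$ *pays for* $c$ if $y(c)\ge w_c$. If $y$ pays for every exchange of $H$, weak duality gives $\nu^*(H)\le y(V)$.

The first lemma shows that an adversary with a large budget gains little by exceeding it slightly.

**Lemma 1.** *Let $b$ be $L$-large with $L\ge\eta^{-2}$, and let $|W|\le r$. Let $F$ have at most $(1+\eta)b_i$ arcs entering each $G_i$, and let $E$ be a set of at most $\eta^2Ln$ arcs. Then*

$$Z^{LP}(\omega,b)\le\nu^*(D_W-F-E)+7k\eta n .$$

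*Proof.* We construct a set $S$ of at most $7\eta n$ vertices such that the arcs of $F\cup E$ with no end in $S$ respect the budgets.

First put into $S$ every group $G_i$ entered by more than $\eta b_i$ arcs of $E$. These groups contain at most $|E|/(\eta L)\le\eta n$ vertices. Every other group is entered by at most $(1+2\eta)b_i\le 2b_i$ arcs of $F\cup E$.

Next choose a random set $T$ containing each vertex independently with probability $4\eta$. For a remaining group $G_i$, let $X_i$ count the arcs of $F\cup E$ that enter $G_i$ from outside $T$. Its mean is at most $(1-2\eta)b_i$. Each tail contributes at most $|G_i|$ arcs, so its variance is at most $8\eta|G_i|b_i$. By Chebyshev's inequality,

$$\Pr[X_i>b_i]\le\frac{2|G_i|}{\eta b_i}\le2\eta .$$

Add $T$ and all groups with $X_i>b_i$ to $S$. Then $\mathbb E|S|\le7\eta n$, and we fix an outcome with $|S|\le7\eta n$.

Let $F'$ consist of the arcs of $F\cup E$ with no end in $S$. Then $(W,F')\in\mathcal U(b)$. An exchange of $D_W-F'$ either belongs to $D_W-F-E$ or meets $S$. In any fractional packing, the exchanges that meet $S$ contribute weight at most $k|S|$. □

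The second lemma is a quantitative form of the rounding theorem of [15]. A proof is included in Appendix 7.1.

**Lemma 2.** *Let $\lambda$ be a fractional packing on $n$ vertices in which every set of two vertices has load at most $\eta^{k+8}$. For fixed $k$, a randomized algorithm polynomial in $n$ and $1/\eta$ finds a packing in the support of $\lambda$ with expected weight at least $w\cdot\lambda-O(\eta n)$.*

We also use *trimming*. A nonnegative vector with vertex loads $\ell_v$ can be decreased to a fractional packing at a loss of weight at most $k\sum_v(\ell_v-1)_+$. It suffices to remove the excess at each vertex in turn.

## 4 Solving the recourse problem for $k\le3$

In Sections 4.1–4.3, fix a scenario $u=(W,F)$ and set $K=2\eta^{-13}$ and $L=K/\eta^2=2\eta^{-15}$.

### 4.1 Reserves and prices

A *reserve* $M$ is a family of pairwise arc-disjoint available exchanges in which each vertex $v$ lies in $d_v\le K$ members. Thus $|M|\le Kn/2$, and the set $A(M)$ of its arcs has at most $Kn=\eta^2Ln$ elements. The *price* of $v$ is $y_v=p(d_v)$, where

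$$p(d)=\frac{3\,\bigl(d-(1-\eta)K\bigr)_+}{\eta K}.$$

The reserve is *stable* if $w_c\ge y(c)$ for all $c\in M$. A *candidate* is an exchange of $D_W$, available or not, that has no arc in $A(M)$ and satisfies $w_c\ge y(c)+\eta$.

Starting from $M=\emptyset$, we use two operations:

- *Insertion:* add vertex-disjoint available candidates to $M$.
- *Stabilization:* while some member has $w_c<y(c)$, remove it and update the prices.

Since $p(K)=3\ge w_c$, no candidate contains a vertex with $d_v=K$. Hence $M$ remains a reserve.

**Lemma 3.** *In any sequence of these operations, at most $3Kn/\eta$ exchanges are inserted.*

*Proof.* Consider the potential

$$\Phi(M)=\sum_{c\in M}w_c-\sum_{v\in V}\sum_{j=1}^{d_v}p(j).$$

It starts at 0 and never exceeds $3Kn/2$. A removal increases it by $y(c)-w_c>0$. Consecutive values of $p$ differ by at most $3/(\eta K)$. Thus each inserted candidate increases it by at least $\eta-9/(\eta K)\ge\eta/2$. □

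**Lemma 4.** *From a stable reserve $M$, one can compute in randomized polynomial time a packing that uses only arcs of $A(M)$ and has expected weight at least $y(V)-O(\eta n)$.*

*Proof.* A positive price requires $d_v>(1-\eta)K$, and prices are at most 3. By stability,

$$\sum_{c\in M}w_c\ \ge\ \sum_v d_vy_v\ \ge\ (1-\eta)K\,y(V)\ \ge\ K\bigl(y(V)-3\eta n\bigr).\tag{1}$$

We wish to apply Lemma 2 with value $1/K$ on each member. Two vertices are joined by an arc in at most two members. The only other way for them to share a member is to be the two ends of a three-vertex chain. We therefore rearrange these chains.

If a vertex $v$ is the middle of fewer than $\eta K$ such chains, discard them. This discards at most $\eta Kn$ chains in total. Otherwise, reconnect their first arcs to their second arcs by a uniformly random bijection, independently for each $v$. The results are again arc-disjoint available chains. Since weights are additive over vertices, reconnection changes neither the total weight nor the number of members at any vertex.

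Fix a first arc $(a,v)$ and condition on the bijection at $v$. This determines a chain $(a,v,z)$. Any other chain from $a$ to $z$ starts with one of at most $K$ arcs $(a,v')$, where $v'\ne v$. Each such arc is connected to $(v',z)$ with probability at most $1/(\eta K)$. So the expected number of other chains from $a$ to $z$ is at most $1/\eta$, and their number exceeds $\eta^{-2}$ with probability at most $\eta$. Discard every chain for which it does. In expectation, this discards at most $\eta Kn$ further chains.

Give value $1/K$ to each remaining member. This is a fractional packing in which two vertices have load at most $(\eta^{-2}+3)/K\le\eta^{11}$. By (1), its expected weight is at least $y(V)-9\eta n$. Now apply Lemma 2. □

### 4.2 Full recourse and its linear relaxation

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $k\le3$ and $0<\varepsilon<1$, and let $b$ be $C\varepsilon^{-15}$-large. For every $D$ and every $\omega\in[0,1]^V$,*

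$$Z^{LP}(\omega,b)-\varepsilon n\ \le\ Z(\omega,b)\ \le\ Z^{LP}(\omega,b).$$

*Moreover, given any $u\in\mathcal U(b)$, a randomized algorithm polynomial in $n$ and $1/\varepsilon$ finds a packing in $D^u$ of expected weight at least $Z^{LP}(\omega,b)-\varepsilon n$.*

*Proof.* While an available candidate exists, insert it and stabilize. By Lemma 3, this takes polynomial time. At the end, every exchange of $D^u-A(M)$ satisfies $w_c<y(c)+\eta$. Since exchanges have at least two vertices, the prices $y_v+\eta/2$ pay for all of them. Lemma 1 with $E=A(M)$ gives

$$Z^{LP}(\omega,b)\le y(V)+O(\eta n).$$

Lemma 4 now yields the required packing. As this holds in every scenario, the lower bound on $Z$ follows. The upper bound is immediate. □

The theorem is consistent with the APX-hardness of three-way exchange. In an individual scenario, the algorithm may miss the optimum. It nevertheless matches the guarantee of an exact solver over the uncertainty set.

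Dualizing the relaxed recourse, as in [12, Section 9], gives the following consequence.

**Corollary 1.** *Under the assumptions of Theorem 1, the value of the adversary's problem is within $\varepsilon n$ of the value of the mixed integer program*

$$\begin{aligned}
\min\ & \sum_{v\in V}y_v\\
\text{s.t. }& y(c)\ge w_c\Bigl(1-\sum_{e\in V(c)\cup A(c)}\xi_e\Bigr)&&\text{for every exchange }c,\\
&\sum_{v\in V}\xi_v\le r,\qquad\sum_{a\text{ entering }G_i}\xi_a\le b_i&&\text{for all }i,\\
&y\ge0,\quad\xi\in\{0,1\}^{V\cup A}.
\end{aligned}$$

*Every plan maximizing $Z^{LP}(\omega^x,b)$ is within $\varepsilon n$ of the robust optimum.*

*Proof.* For fixed $\xi$, the program is the dual of the fractional packing problem in the scenario encoded by $\xi$. Its value is therefore $Z^{LP}(\omega,b)$. Apply Theorem 1 to each plan. □

The restriction on $k$ cannot be removed.

**Example 1.** Let $k=4$, $N=\emptyset$, $r=0$ and $m\ge24$. For $h\in\mathbb Z_3$ and $i,j\in[m]$, take vertices $v^h_{ij}$ and sets $X^h_i$, $Y^h_j$ of $m$ vertices each. Thus $n=9m^2$. The *link* $(h,i,j)$ consists of the $4m$ arcs

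$$v^h_{ij}\to X^h_i\to v^{h+1}_{ij}\to Y^h_j\to v^h_{ij}.$$

Add the 3-cycles $(v^0_{ij},v^1_{ij},v^2_{ij})$ and let them form the plan. Take a single budget $b=m^3/8=n^{3/2}/216$.

If the $3m^2$ planned arcs fail, every remaining cycle of length at most four lies in one link. For each $(i,j)$, at most one such cycle can be used. Hence $Z\le2m^2$.

In any scenario, at most $m^2/2$ links lose $m/4$ or more arcs. On every other link, spread the value $1/2$ uniformly over its surviving 4-cycles. Each $v^h_{ij}$ has load at most 1, and every other vertex has load at most $m\cdot\frac12\big/\frac{3m}4<1$. Hence $Z^{LP}\ge5m^2/2\ge Z+n/18$.

### 4.3 Recourse with few rounds of tests

Without knowledge of $F$, the difficulty is to find available candidates. We choose the tests with a linear program. It has a variable $\mu_c$ for each current candidate and a variable $\sigma_i$ for each group:

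$$\begin{aligned}
\max\ &\sum_c\mu_c-\sum_ib_i\sigma_i\\
\text{s.t. }&\sum_{c:\,v\in V(c)}\mu_c\le1&&\forall v\in V,\\
&\sum_{c:\,a\in A(c)}\mu_c\le\sigma_i&&\forall i,\ \forall a\text{ entering }G_i,\\
&\mu,\sigma\ge0.
\end{aligned}\tag{2}$$

The arcs of $F$ destroy candidates of total $\mu$-value at most $\sum_ib_i\sigma_i$. Thus the objective is a lower bound on the $\mu$-value of the available candidates, whatever $F$ is.

**Algorithm 1** (Recourse with limited testing)

1. Set $M\leftarrow\emptyset$.
2. Repeat at most $36K/\eta^4$ times:
   - (a) Solve (2). If its value is at most $\eta^2n$, go to Step 3.
   - (b) Mark each candidate $c$ independently with probability $\mu_c/6$. Test the marked candidates that share no vertex with another marked candidate.
   - (c) Insert those that pass, and stabilize.
3. Return the packing given by Lemma 4.

**Theorem 2.** *Let $\kappa=1$ if $k=2$, and $\kappa=3$ if $k=3$. Under the assumptions of Theorem 1, Algorithm 1 runs in time polynomial in $n$ and $1/\varepsilon$, makes $O(\varepsilon^{-17})$ rounds of tests, and outputs only confirmed arcs. In every scenario of $\mathcal U(b)$, its expected weight is at least*

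$$Z^{LP}(\omega,\kappa b)-\varepsilon n\ \ge\ Z(\omega,\kappa b)-\varepsilon n .$$

*For $k=2$ and a single group, $Z(\omega,b)-\varepsilon n$ can be attained within the same bounds for every budget $b$, large or not.*

*Proof.* We first show that the algorithm usually stops in Step 2(a). If the value of (2) exceeds $\eta^2n$, then so does the $\mu$-value of the available candidates. The candidates meeting a given $c$ have total $\mu$-value at most 3. Hence $c$ is tested with probability at least $\mu_c/12$, and the round inserts at least $\eta^2n/12$ exchanges in expectation. By Lemma 3, the expected number of rounds is at most $36K/\eta^3$. The iteration limit is therefore exhausted with probability at most $\eta$, which costs at most $\eta n$ in expectation.

Now suppose that the value of (2) is at most $\eta^2n$. By duality, there are $\pi\in\mathbb R_+^V$ and $\zeta\in\mathbb R_+^A$ such that

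$$\pi(V)\le\eta^2n,\qquad\sum_{a\text{ entering }G_i}\zeta_a\le b_i\quad\forall i,$$

and $\pi(c)+\zeta(A(c))\ge1$ for every candidate $c$. Let $S=\{v:\pi_v\ge\eta/12\}$, so that $|S|\le12\eta n$. Put $\zeta'=\zeta/(1-\eta/4)$. Every candidate avoiding $S$ has $\zeta'(A(c))\ge1$. The sum of $\zeta'$ over the arcs entering $G_i$ is at most $(1+\eta/2)b_i$.

We round $\zeta'$ to an arc set $F'$ that meets every candidate avoiding $S$.

- If $k=3$, let $F'=\{a:\zeta'_a\ge1/3\}$.
- If $k=2$, distinct exchanges are arc-disjoint. Thus $\zeta'$ gives a fractional assignment of these candidates to their own arcs, and thereby to groups. By the integrality of the transportation polytope, there is an integral assignment using at most $\lceil(1+\eta/2)b_i\rceil\le(1+\eta)b_i$ arcs entering $G_i$. Let $F'$ be the set of arcs it uses.

In both cases, $F'$ has at most $(1+\eta)\kappa b_i$ arcs entering $G_i$. Every exchange of $D_W-F'-A(M)$ either meets $S$ or is not a candidate. Hence the prices $y+\eta/2+3\cdot1_S$ pay for all of them. Lemma 1, applied with budgets $\kappa b$, gives

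$$Z^{LP}(\omega,\kappa b)\le y(V)+O(\eta n).$$

Lemma 4 completes the proof of the first statement.

It remains to treat $k=2$ with a single budget $b<C\varepsilon^{-15}n$. Repeatedly compute and test a maximum weight matching of exchanges in $D_W$ minus the known failures. Its weight is at least $\nu(D^u)\ge Z(\omega,b)$. If at most $\varepsilon n/2$ of its exchanges fail, return the others. Otherwise, more than $\varepsilon n/2$ new arcs of $F$ have been found. This can happen only $O(\varepsilon^{-16})$ times. □

### 4.4 A limit on testing for three-way exchange

The loss in budget for $k=3$ is not an artifact of the method. For $k=3$, full information is worth a linear number of transplants on some graphs, however large the budget per patient.

**Theorem 3.** *For every integer $q\ge1$ there is an instance with $k=3$, $N=\emptyset$, $r=0$, a single budget $b\ge qn$, and a plan $x$ covering all vertices, such that:*

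1. *$Z(\omega^x,1.04\,b)\ge n/320$;*
2. *every randomized adaptive policy that tests at most $qn$ arcs earns expected weight at most $n/q$ in some scenario of $\mathcal U(b)$.*

The proof is in Appendix 7.2. The best possible value of $\kappa$ for $k=3$ thus lies between $1.04$ and $3$.

## 5 Quadratic budgets

We now let $k$ be any fixed length and take a single budget $b\ge\beta n^2$. This is the case when a fixed percentage of the arcs of a dense pool may fail. The budget is then $L$-large with $L=\beta n$. Weights in this section take values in $\{0,1\}$.

### 5.1 Patterns

The *state* of an ordered pair of distinct vertices is the set of arcs between them: none, forward, backward, or both. A *pattern* on classes $1,\dots,m$ specifies the allowed states between any two classes. The empty state is always allowed, and it is the only state allowed within a class. If the state with both arcs is allowed, then so is each single arc. A digraph whose vertices are labelled by classes *conforms* to the pattern if all its states are allowed.

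We use the following standard consequence of the regularity and counting lemmas for digraphs [3].

**Lemma 5.** *For all $k,t$ and $\rho>0$ there are $m,n_0$ and $\theta>0$ with the following property. Every digraph $H$ on $n\ge n_0$ vertices, colored with $t$ colors, has a partition into $m$ monochromatic, possibly empty, classes and a pattern such that:*

1. *$H$ conforms after the deletion of at most $\rho n^2$ arcs;*
2. *every conforming labelled directed path or cycle with $2\le j\le k$ vertices has at least $\theta n^j$ label-preserving embeddings in $H$.*

To obtain this form, take a partition that refines the coloring and is regular for all states. On each regular pair, allow the states whose density exceeds a small multiple of $\rho$, and the states they contain.

A *priced pattern* also assigns to each class a role ($N$ or $P$), a weight in $\{0,1\}$, and a price in $\{\eta,2\eta,\dots,k+\eta\}$. We require that the prices pay for every conforming labelled exchange. A partition *fits* the priced pattern if every vertex has the role and the weight of its class. Each vertex then inherits the price $y_v$ of its class.

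**Lemma 6.** *For all $k,\eta,\rho$ there are $m,\Lambda,n_0$ with the following property. For every compatibility graph $H$ on $n\ge n_0$ vertices and every $\omega\in\{0,1\}^V$, there are:*

1. *a fractional packing $\lambda$ in $H$ with $\lambda_c\le\Lambda n^{1-|c|}$ for all $c$;*
2. *a priced pattern on $m$ classes with a fitting partition, to which $H$ conforms after at most $\rho n^2$ arc deletions, and such that $y(V)\le w\cdot\lambda+2\eta n$.*

*Proof.* Take $m$ and $\theta$ from Lemma 5 with $t=4(k/\eta+1)$, and set $\Lambda=k/(\theta\eta)$. Let $\lambda$ have maximum weight subject to the first property. By duality, there are $\bar y\in[0,k]^V$ and $\tau_c\ge0$ with $\bar y(c)+\tau_c\ge w_c$ for all exchanges of $H$, and

$$\bar y(V)+\Lambda\sum_c\tau_c\,n^{1-|c|}=w\cdot\lambda\le n.\tag{3}$$

Obtain $y$ by rounding $\bar y$ up to multiples of $\eta$ and adding $\eta$. Color the vertices by role, weight and price, and apply Lemma 5.

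Suppose that $y$ did not pay for some conforming labelled exchange with $j$ vertices. Its embeddings would give at least $\theta n^j/k$ distinct exchanges of $H$ with $\tau_c>\eta$. They would contribute more than $\Lambda\theta\eta n/k=n$ to (3), which is impossible. □

### 5.2 Recourse within random subpools

*Subpool recourse* divides $V$ uniformly at random into $\lfloor n/s\rfloor$ sets of size $s$, leaving the remaining vertices unused. It tests all arcs inside each set in one batch and clears each set optimally. It is a random version of the subset recourse of [16].

**Theorem 4.** *For all $k$ and $\varepsilon,\beta>0$ there are $s$ and $n_0$ with the following property. If $n\ge n_0$ and $b\ge\beta n^2$, then for every plan $x$ and every scenario in $\mathcal U(b)$, subpool recourse earns expected weight at least $Z^{LP}(\omega^x,b)-\varepsilon n$.*

*Proof.* Apply Lemma 6 to $H=D^u$ with $\rho=\eta^2\beta$, and let $E$ be the set of deleted arcs. The prices pay for every exchange of $H-E$. By Lemma 1,

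$$Z^{LP}(\omega^x,b)\le w\cdot\lambda+O(\eta n).\tag{4}$$

Let $T$ be a uniformly random set of $s\ge2k$ vertices, and put

$$\varphi_j=\prod_{l=1}^{j-1}\frac{s-l}{n-l}.$$

For the exchanges inside $T$, set $\lambda^T_c=\lambda_c/\varphi_{|c|}$. Then $\mathbb E[w\cdot\lambda^T]=(s/n)\,w\cdot\lambda$ and $\lambda_c^T=O(\Lambda s^{1-|c|})$. Hence any two vertices have load at most $\delta=O(\Lambda/s)$. Choose $s$ so that $\delta\le\eta^{k+8}$.

Condition on $v\in T$. The $\lambda^T$-load of $v$ has mean equal to its $\lambda$-load $\ell_v\le1$. In its second moment, pairs of exchanges meeting only in $v$ contribute at most $\ell_v^2$, because $\varphi_{i+j-1}\le\varphi_i\varphi_j$. All other pairs contribute at most $k\delta$. So the expected excess of the load over 1 is at most $\sqrt{k\delta}$.

Trimming and Lemma 2 now give

$$\mathbb E\,\nu(H[T])\ge(s/n)\,w\cdot\lambda-O(\eta s).$$

Summing over the subpools gives at least $w\cdot\lambda-s-O(\eta n)$. The result follows from (4) for large $n$. □

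### 5.3 An integer program for the robust exchange problem

In [12], single mixed integer programs were found for simple recourse and for back-arcs recourse, but not for full recourse. With quadratic budgets there is an approximate one.

**Theorem 5.** *Fix $k$ and $\varepsilon,\beta>0$. For sufficiently large $n$ and $b\ge\beta n^2$, one can compute in polynomial time a partition $V_1,\dots,V_t$ of $V$, with $t$ bounded in terms of $k,\varepsilon,\beta$, and a table $f$ such that every plan $x$ satisfies*

$$\Bigl|\,Z(\omega^x,b)-f\bigl(|V(x)\cap V_1|,\dots,|V(x)\cap V_t|\bigr)\Bigr|\le\varepsilon n .$$

*Consequently, an optimal solution of the following program of polynomial size is a plan within $2\varepsilon n$ of the robust optimum. Here $\alpha$ ranges over the integer vectors with $0\le\alpha_l\le|V_l|$.*

$$\begin{aligned}
\max\ &\sum_\alpha f(\alpha)\,z_\alpha\\
\text{s.t. }&\sum_{c:\,v\in V(c)}x_c\le1&&\forall v\in V,\\
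&\sum_c|V(c)\cap V_l|\,x_c=\sum_\alpha\alpha_l\,z_\alpha&&l=1,\dots,t,\\
&\sum_\alpha z_\alpha=1,\qquad x,z\text{ binary}.
\end{aligned}$$

*Proof.* Let $\rho=\eta^2\beta/3$, and take $m$ from Lemma 6. We use the cut decomposition of Frieze and Kannan [11], which is computable deterministically in polynomial time by [2]. Apply it to the indicator matrices of the three nonempty states of $D$. It gives a partition $V_1,\dots,V_t$ refining $\{N,P\}$, and approximating matrices that are constant on each block $V_l\times V_{l'}$. For each matrix, the sum over any rectangle is approximated within $\rho n^2/(6m^2)$.

Fix $B\subseteq V$ and $\omega=1_B$. A *certificate* consists of a set $W$ with $|W|\le r$, a priced pattern, and a fitting partition $Q_1,\dots,Q_m$ of $V\setminus W$. Its *value* is $y(V\setminus W)$. Its *cost* is the least number of arc deletions that make $D[V\setminus W]$ conform.

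The cost is a linear combination, with coefficients in $[0,2]$, of the numbers of ordered pairs of each nonempty state in the rectangles $Q_i\times Q_j$. Replacing these numbers by their block approximations gives an *estimated cost*, which differs from the cost by at most $\rho n^2$. Let $f(B)$ be the least value of a certificate of estimated cost at most $b+2\rho n^2$.

Such a certificate has cost at most $b+\eta^2\beta n^2$. Its prices pay for all exchanges left after the deletions. Lemma 1 therefore gives $Z(\omega,b)\le f(B)+O(\eta n)$.

Conversely, let $u=(W,F)$ attain $Z(\omega,b)$, and apply Lemma 6 to $D^u$. Restricting the partition to $V\setminus W$ gives a certificate of cost at most $b+\rho n^2$ and value at most $w\cdot\lambda+2\eta n$. Any two vertices have $\lambda$-load $O(\Lambda/n)$. For large $n$, Lemma 2 gives $w\cdot\lambda\le\nu(D^u)+O(\eta n)$. Hence $f(B)\le Z(\omega,b)+O(\eta n)$.

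Finally, there is a bounded number of priced patterns. For each of them, the value and estimated cost of a certificate, as well as $|W|$, depend only on the integers $|Q_i\cap V_l|$. Which of these integers can occur depends on $B$ only through the numbers $|B\cap V_l|$. So $f(B)$ is a function of those numbers, and the whole table is computed by enumeration in polynomial time. □

## 6 Conclusions

We have studied full recourse when many crossmatch tests may fail, allowing an additive error $\varepsilon n$. For exchanges with at most three vertices and large arc budgets, the recourse may be replaced by its linear relaxation on every graph. For pairwise exchange, the same guarantee needs only a constant number of rounds of tests and no probabilistic model. For three-way exchange, this holds with a constant loss in budget, and some loss is necessary. With a single quadratic budget and a large pool, no such loss occurs for any fixed exchange length, and the choice of plan reduces to one integer program.

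These results are asymptotic. The exponents in Section 4 have not been optimized, the constants in Section 5 come from the regularity lemma, and we report no computational experiments. It would be useful to measure how early the relaxation of Corollary 1 becomes accurate on real pools. Two theoretical questions also remain. One is to determine the best factor $\kappa$ for $k=3$. The other is whether a constant factor suffices for $k\ge4$ on arbitrary graphs, where Example 1 rules out the relaxation used here.

## 7 Appendix

### 7.1 Proof of Lemma 2

We use the semi-random method. Let $\gamma=\eta^2$ and $J=\lceil\gamma^{-1}\ln(1/\eta)\rceil$. We maintain a set of active vertices, initially $V$, and a fractional packing $\lambda$ on them with vertex loads $\ell_v$. The following step is performed $J$ times.

1. Independently, select each exchange $c$ with probability $1-e^{-\gamma\lambda_c}$, and discard each active vertex $v$ with probability $1-e^{-\gamma(1-\ell_v)}$.
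2. Accept every selected exchange that meets no other selected exchange. A vertex stays active if it is neither discarded nor in a selected exchange.
3. Set $\lambda'_c=e^{\gamma(|c|-1)}\lambda_c$ if all vertices of $c$ stay active, and $\lambda'_c=0$ otherwise. Trim $\lambda'$ to obtain the next $\lambda$.

The accepted exchanges form a packing. The load of two vertices grows by a factor of at most $e^{k\gamma}$ per step, so it always remains at most $\delta=e^k\eta^8$.

A set $X$ of active vertices stays active with probability

$$\exp\Bigl(-\gamma|X|+\gamma\sum_c\bigl(|V(c)\cap X|-1\bigr)_+\lambda_c\Bigr),\tag{5}$$

where the sum lies between 0 and $\delta|X|^2/2$. In particular, $\mathbb E\lambda'_c\ge(1-\gamma)\lambda_c$. An exchange is accepted with probability at least

$$(1-e^{-\gamma\lambda_c})\,e^{-k\gamma}\ge\gamma\lambda_c\bigl(1-(k+1)\gamma\bigr).$$

Thus the accepted weight plus $w\cdot\lambda'$ has expectation at least $w\cdot\lambda-O(\gamma^2n)$.

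To bound the trimming loss, condition on $v$ staying active, and let $\ell'_v$ be its $\lambda'$-load. By (5), $\mathbb E\ell'_v\ge\ell_v$. In $\mathbb E(\ell'_v)^2$, pairs of exchanges meeting only in $v$ contribute at most $e^{2k^2\gamma\delta}\ell_v^2$, again by (5). All other pairs contribute at most $e^{2k}k\delta$. It follows that $\mathbb E(\ell'_v-\ell_v)^2=O(\delta)$. Since $\ell_v\le1$, trimming loses $O(\sqrt\delta\,n)$ in expectation.

Each step therefore loses $O(\eta^4n)$ in expectation, and all $J$ steps lose $O(\eta n)$. At the end, the expected number of active vertices is $e^{-\gamma J}n\le\eta n$. The final fractional packing thus has expected weight at most $\eta n$, and the rest of the weight has been accepted. □

### 7.2 Proof of Theorem 3

The construction uses a hypercube graph of the Frankl–Rödl type [10], which is familiar from integrality gaps for vertex cover. Let $d\ge6$ be large. For $s,t\in\{0,1\}^d$, write $s\sim t$ if they agree in at most $2\sqrt d$ coordinates. Note that $t\not\sim t$.

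By McDiarmid's inequality [18], two subsets of the cube at Hamming distance $\Delta$ have densities whose product is at most $e^{-\Delta^2/d}$. Applying this to a set and its antipodal set gives the following fact:

$(*)$ Every subset of $\{0,1\}^d$ of density greater than $1/4$ contains elements $s\sim t$.

**The gadget.** Take an apex $o$ and vertices $t^1,t^2,t^3,t^4$ for each $t\in\{0,1\}^d$. The five *main arcs* of $t$ are, in order,

$$o\to t^1\to t^2\to t^3\to t^4\to o .$$

The *auxiliary arcs* are $t^2\to o$, $t^3\to t^1$, $t^4\to t^2$ and $o\to t^3$ for every $t$, together with $t^1\to s^4$ whenever $s\sim t$.

Give $o$ type 0 and $t^j$ type $j$. Main arcs add 1 to the type modulo 5, and auxiliary arcs add 3. Hence there are no 2-cycles, and every 3-cycle has two main arcs and one auxiliary arc. Each auxiliary arc lies in exactly one 3-cycle.

A set of main arcs meeting all 3-cycles must contain one of every two consecutive main arcs of each $t$. It therefore contains at least two main arcs of $t$, and exactly two only if these are the second and the fourth. If this happened for both $s$ and $t$ with $s\sim t$, the cycle $(o,t^1,s^4)$ would be missed. By $(*)$, such a set has at least $\frac{11}4\,2^d$ arcs.

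**The instance.** Let $m=4\cdot2^d$, and number the non-apex vertices of the gadget by $1,\dots,m$. Take one gadget for each of the $h=m^m$ points of the grid $[m]^m$. Each gadget has its own apex. Its vertex number $j$ is identified with the axis-parallel line in direction $j$ through its point. There are $h$ such lines, and each belongs to $m$ gadgets.

Two gadgets share at most one vertex, and axis-parallel lines form no triangle. So every cycle of length at most three lies in one gadget. Each vertex is incident with at most $2m=8\cdot2^d$ main arcs.

Finally, join each of these $2h$ vertices by a 2-cycle to a new private partner. These 2-cycles form the plan $x$, so $n=4h$ and $\omega^x\equiv1$. Set $b=\frac52\,2^dh+2h$, which is at least $qn$ for large $d$.

**Proof of statement 1.** Let $|F|\le1.04\,b\le2.65\cdot2^dh$, and let $S$ be the vertex set of a maximal packing of 3-cycles in $D-F$. Replace each auxiliary arc in $F$ by a main arc of its unique 3-cycle, and add all main arcs incident with $S$. The main arcs so obtained meet every 3-cycle. Therefore

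$$|F|+8\cdot2^d|S|\ge\tfrac{11}4\,2^dh .$$

This gives $\nu(D-F)\ge|S|\ge h/80=n/320$.

**Proof of statement 2.** Draw a scenario as follows. Delete one arc of each planned 2-cycle. In each gadget, independently choose a uniform index $i\in[d]$. For each $t$, delete its second and fourth main arcs if $t_i=1$, and its other three main arcs if $t_i=0$. Exactly $b$ arcs are deleted. The only available exchanges are the cycles $(o,t^1,s^4)$ with $s\sim t$ and $s_i=t_i=1$. Any fixed exchange is thus available for at most $2\sqrt d$ values of $i$.

Let $Q=6q^2$. At most $qn/Q$ gadgets receive more than $Q$ tests, and each gadget contributes weight at most 3.

Now fix a gadget, the random choices of the policy, and the indices of all other gadgets. The run is determined by the answers inside this gadget. There are at most $2^Q$ runs that make at most $Q$ tests there, and each outputs at most one exchange through the apex. Consequently, the probability that the gadget receives at most $Q$ tests and still contributes is at most $2^{Q+1}/\sqrt d$.

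The expected weight of the policy is therefore at most

$$\frac{3qn}{Q}+\frac{3h\,2^{Q+1}}{\sqrt d}\le\frac nq$$

for large $d$. Some fixed scenario does at least as badly as this average. □

## References

[1] N. Alon, P. Frankl, H. Huang, V. Rödl, A. Ruciński, and B. Sudakov. Large matchings in uniform hypergraphs and the conjectures of Erdős and Samuels. *Journal of Combinatorial Theory, Series A*, 119, 2012.

[2] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35, 2006.

[3] N. Alon and A. Shapira. Testing subgraphs in directed graphs. *Journal of Computer and System Sciences*, 69, 2004.

[4] S. Behnezhad. Stochastic matching with polynomial degree. arXiv:2611.03367, 2026.

[5] S. Behnezhad, M. Derakhshan, and M. Hajiaghayi. Stochastic matching with few queries: $(1-\varepsilon)$ approximation. In *Proceedings of STOC*, 2020.

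[6] A. Bernstein and C. Stein. Fully dynamic matching in bipartite graphs. In *Proceedings of ICALP*, 2015.

[7] P. Biró, D. F. Manlove, and R. Rizzi. Maximum weight cycle packing in directed graphs, with application to kidney exchange programs. *Discrete Mathematics, Algorithms and Applications*, 1, 2009.

[8] D. Blom, C. Hojny, and B. Smeulders. Cutting plane approaches for the robust kidney exchange problem. arXiv:2105.08565.

[9] A. Blum, J. P. Dickerson, N. Haghtalab, A. D. Procaccia, T. Sandholm, and A. Sharma. Ignorance is almost bliss: near-optimal stochastic matching with few queries. arXiv:1407.4094.

[10] P. Frankl and V. Rödl. Forbidden intersections. *Transactions of the American Mathematical Society*, 300, 1987.

[11] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

[12] K. Glorie, M. Carvalho, M. Constantino, A. Viana, and X. Klimentova. Robust models for the kidney exchange problem. Working paper, 2018. Journal version in *INFORMS Journal on Computing*, 33, 2021.

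[13] J. Hladký, P. Hu, and D. Piguet. Tilings in graphons. arXiv:1606.03113.

[14] Z. Huang, E. Sun, X. Wu, and J. Zhao. Edge-weighted matching in the dark. arXiv:2507.19366, 2025.

[15] J. Kahn. A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Structures & Algorithms*, 8, 1996.

[16] X. Klimentova, J. P. Pedroso, and A. Viana. Maximising expectation of the number of transplants in kidney exchange programmes. *Computers & Operations Research*, 73, 2016.

[17] T. Maehara and Y. Yamaguchi. Stochastic packing integer programs with few queries. arXiv:1707.04020.

[18] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[19] D. C. McElfresh, H. Bidkhori, and J. P. Dickerson. Scalable robust kidney exchange. In *Proceedings of AAAI*, 2019.

[20] L. C. Riascos-Álvarez, M. Bodur, and D. M. Aleman. A feasibility-seeking approach to two-stage robust optimization in kidney exchange. arXiv:2211.09242.
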